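# Bounds on the coefficients of the minimal polynomial of integer matrices of spectral radius one

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider integer matrices of spectral radius at most $1$ whose minimal polynomial has degree at most $n$ and whose Jordan blocks have size at most $J$. As $n/J\to\infty$, the largest possible coefficient of the minimal polynomial is shown to be $\exp\big((1+o(1))\sqrt{Jn\log(n/J)}\big)$. For matrices of finite order it is $\exp\big((1+o(1))\sqrt{n\log n}\big)$. The main step is an asymptotically sharp bound on the logarithm of the maximum modulus of a product of distinct cyclotomic polynomials.

## 1. Introduction

When the minimal polynomial of an integer matrix is recovered by Chinese remaindering, the number of primes is set by a bound on the bit size of its coefficients. Dumas [4, §3] gives such a bound in terms of the degree $n$ and the spectral radius. For spectral radius $1$ and large $n$, it is $\sqrt{2/(\pi n)}\,2^n$, and a single Jordan block attains it asymptotically. His argument uses neither the integrality of the entries nor the Jordan structure. We ask how many bits are needed when both are taken into account, for instance for an integer matrix of finite order.

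By Kronecker's theorem, this is a question on products of cyclotomic polynomials $\Phi_m$. The closest earlier result is due to Pritsker [9, Corollary 3.3]. An integer polynomial of degree $n$, with simple zeros in the closed unit disk and bounded leading coefficient, has modulus at most $\exp(c\sqrt n\log n)$ on that disk. Pritsker asks whether such rates can be improved, and notes that cyclotomic products make this one sharp up to logarithmic factors (see also [10]). Mignotte [7] had obtained a bound of the same shape for irreducible polynomials. Amoroso [1] studies the particular products $\prod_{m\le N}\Phi_m$, and Pomerance and Ryan [8] bound the divisors of $X^N-1$ in terms of $N$.

This note closes the logarithmic gap for monic polynomials and finds the leading constant. Section 2 states the bound and reduces it to squarefree products, which are treated in Section 3.

## 2. Eigenvalue bound for integer matrices

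Write $\|P\|_\infty$ for the largest absolute value of a coefficient of $P$. Logarithms are natural.

**Theorem 2.1.** *Let $H(n,J)$ be the maximum of $\|\mathrm{minpoly}_A\|_\infty$ over all square integer matrices $A$ with spectral radius at most $1$, minimal polynomial of degree at most $n$, and Jordan blocks of size at most $J$. Then*
$$\log H(n,J)\sim\sqrt{Jn\log(n/J)}\qquad\text{as } n/J\to\infty .$$
*For $J=1$, this asymptotic value is reached by matrices of finite order.*

Thus $\log H(n,1)$ is asymptotic to the logarithm of the largest order of a permutation of $n$ letters, determined by Landau [6]. The upper bound comes from the following estimate.

**Theorem 2.2.** *Let $P$ be a product of distinct cyclotomic polynomials, of degree at most $n$. Then, uniformly in $P$,*
$$\max_{|z|=1}\log|P(z)|\le(1+o(1))\sqrt{n\log n}\qquad\text{as } n\to\infty.$$

For monic polynomials, this lowers the exponent in [9, Corollary 3.3] by a factor of order $\sqrt{\log n}$.

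*Proof of Theorem 2.1.* By Kronecker's theorem, $\mathrm{minpoly}_A=X^aP_1\cdots P_J$, where each $P_i$ is a possibly empty product of distinct cyclotomic polynomials. Let $n_i=\deg P_i$. For $\varepsilon>0$ and $|z|=1$, Theorem 2.2 gives
$$\log|P_i(z)|\le(1+\varepsilon)\sqrt{n_i\log(n_i+2)}+C_\varepsilon .$$
The right side is concave and increasing in $n_i$, and $\sum n_i\le n$. The upper bound follows from Jensen's inequality and Cauchy's estimate.

For the lower bound we use Pritsker's example $P=\prod_{p\le x}\Phi_p$, where $p$ runs over the primes and $x$ is the largest prime for which $\deg P\le n/J$. The prime number theorem gives $\log P(1)\sim x\sim\sqrt{(n/J)\log(n/J)}$. The companion matrix of $P^J$ satisfies the hypotheses, and $\|P^J\|_\infty\ge P(1)^J/(n+1)$. It has finite order when $J=1$. ∎

For instance, $\Phi_2\Phi_3\Phi_5\Phi_7\Phi_{11}$ has degree $23$ and largest coefficient $204$, while the eigenvalue bound of [4] is about $1.4\cdot10^6$.

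## 3. Bound on the products of cyclotomic polynomials

Let $P=\prod_{m\in S}\Phi_m$ with $\sum_{m\in S}\varphi(m)\le n$. Let $z=e(\theta)$, where $e(t)=e^{2\pi it}$. Throughout, $n$ is large and all estimates are uniform in $S$ and $\theta$.

We expand $\log|\Phi_m(z)|$ in Ramanujan sums and compute the mean square of the expansion over $m$. Cauchy–Schwarz alone would then lose a factor $\sqrt{\log\log n}$. Lemma 3.3 removes this loss for functions that change little when one prime factor of $m$ is replaced by another. The low frequencies have this property, and the high frequencies are controlled by a standard deviation which has it too.

### 3.1. Notation and classical estimates

The letters $p,p'$ denote primes, and $\langle t\rangle$ is the distance from $t$ to $\mathbb Z$. The functions $\mu,\tau,\omega$ are as usual, $\tau_3=1*1*1$, and $\nu(m)=m/\varphi(m)$. Put
$$L=\log n,\quad \ell=\log L,\quad y=e^{\ell^5},\quad Q=e^{\ell^8},\quad T=e^{L^{1/10}},\quad Y=\sqrt n/T^2,$$
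$$X_0=\sqrt n\,L^{-2},\quad X_1=\sqrt n\,L^{10},\quad W=\log(X_1/X_0)=12\ell,\quad \mathcal M=\mathbb Z\cap(X_0,X_1].$$

We use four classical results.

**(A)** (Davenport [2].) For every $B>0$, $\sum_{a\le N}\mu(a)e(a\alpha)\ll_B N(\log 2N)^{-B}$, uniformly in $\alpha$.

**(B)** (Vinogradov's estimates [3, Ch. 25].) If $|\alpha-a'/q'|\le q'^{-2}$ with $(a',q')=1$, and $q',M\le N$, then
$$\sum_{k\le M}\min\Big(\frac Nk,\frac1{\langle k\alpha\rangle}\Big)\ll\Big(\frac N{q'}+M+q'\Big)\log 2N,$$
$$\sum_{p\le M}e(p\alpha)\ll\Big(\frac N{\sqrt{q'}}+N^{4/5}+\sqrt{Nq'}\Big)\log^4 2N .$$

**(C)** ([3, Chs. 14 and 20].) There is $c_0>0$ such that, for $(c,q)=1$ and $q\le e^{\sqrt{\log u}}$,
$$\sum_{p\le u,\ p\equiv c\ (q)}\log p=\frac{u-\chi(c)u^{\beta}/\beta}{\varphi(q)}+O\big(ue^{-c_0\sqrt{\log u}}\big).$$
The term in $\chi$ occurs only if a real character $\chi$ modulo $q$ has an exceptional zero $\beta$, and then $1-\beta\gg1/q$.

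**(D)** ([11, §III.3].) If $f$ is multiplicative and $0\le f\le\tau^{C}$, then for $X\ge2$,
$$\sum_{m\le X}f(m)\ll_C\frac X{\log X}\exp\sum_{p\le X}\frac{f(p)}p .$$

A *weight of degree $n'$* is a family $s_m\in[0,1]$, $m\in\mathcal M$, with $\sum s_m\varphi(m)=n'$. The degree of a subset of $\mathcal M$ is that of its indicator. Set $\|F\|^2=\sum_{m\in\mathcal M}F(m)^2/\varphi(m)$. By Cauchy–Schwarz,
$$\sum_{m\in\mathcal M}|F(m)|\sqrt{s_m}\le\sqrt{n'}\,\|F\|. \tag{1}$$
We call $F$ *negligible* if $\|F\|^2=o(L)$. The sum (1) is then $o(\sqrt{nL})$ for $n'\le2n$.

A set $\mathcal E\subset\mathcal M$ is *sparse* if $\sum_{m\in\mathcal E}1/m\ll_B L^{-B}$ for every $B$. By Cauchy–Schwarz and (D), a function $F\ll L\tau$ is negligible when restricted to a sparse set. Two such sets will be used.

- The $m$ with $\omega(m)>\ell^2$ form a sparse set, since $\sum_{m\le n}2^{\omega(m)}/m\ll L^2$.
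- For $y\le R\le n$, so do the $m$ whose $R$-smooth part exceeds $R^{\ell^2}$. Indeed, Rankin's trick bounds the sum of the reciprocals of these smooth parts by $e^{-\ell^2}\prod_{p\le R}(1-p^{-1+1/\log R})^{-1}\ll e^{-\ell^2}L$.

Let $c_m(k)=\sum_{d\mid(m,k)}d\,\mu(m/d)$ be the Ramanujan sum. For a finitely supported real sequence $(b_k)_{k\ge1}$, put
$$F_b(m)=\sum_k\frac{b_kc_m(k)}k=\sum_{d\mid m}\mu(m/d)g(d),\qquad g(d)=\sum_j\frac{b_{jd}}j. \tag{2}$$
Since $c_m(k)$ is multiplicative in $m$, for $p\nmid m$ and $i\ge1$ we have
$$F_b(p^im)=\sum_k\big(b_{kp^i}-b_{kp^{i-1}}\big)\frac{c_m(k)}k. \tag{3}$$

### 3.2. Locating the relevant factors

Only the indices $m$ close to $\sqrt n$, and the frequencies up to about $Y$, contribute to the main term.

**Lemma 3.1.** *Let $F_0=F_b$, where $b_k=-e^{-k/Y}\cos(2\pi k\theta)$ for $k\le YL$ and $b_k=0$ otherwise. Then*
$$\log|P(z)|\le\sum_{m\in S\cap\mathcal M}F_0(m)+o(\sqrt{nL}).$$

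*Proof.* The quantity
$$|1-\rho e(t)|^2/\rho=(1-\rho)^2/\rho+4\sin^2\pi t \tag{4}$$
decreases with $\rho\in(0,1]$. Hence $\log|\Phi_m(z)|\le\frac12+\log|\Phi_m(e^{-1/R}z)|$ for $R\ge m$. Take $R=m$ and use $|\Phi_m(\zeta)|=\prod_{d\mid m}|1-\zeta^d|^{\mu(m/d)}$. This gives $\log|\Phi_m(z)|\le O(L\tau(m))$ for $m\in S$.

The indices $m\le X_0$ therefore contribute at most $O(X_0L^2)=O(\sqrt n)$. So do the indices $m>X_1$, since Hölder's inequality and (D) give
$$\sum_{m\in S,\ m>X_1}\tau(m)\le n^{2/3}\Big(\sum_{m>X_1}\frac{\tau(m)^3}{\varphi(m)^2}\Big)^{1/3}\ll n^{2/3}\Big(\frac{L^7}{X_1}\Big)^{1/3}=\frac{\sqrt n}L .$$

For $m\in\mathcal M$, take $R=X_1$ and put $\kappa(t)=\log|1-e^{-1/X_1}e(t)|-\log|1-e^{-1/Y}e(t)|$. Expanding the logarithm gives $\log|\Phi_m(e^{-1/Y}z)|=F_0(m)+O(1)$. Thus
$$\log|\Phi_m(z)|\le F_0(m)+O(1)+\sum_{c\bmod m,\ (c,m)=1}\kappa(\theta+c/m). \tag{5}$$

The function $\kappa$ has mean zero. By (4), it is at most $1/(2Y)$ and is monotone in $\sin^2\pi t$. So $\int_0^1|\kappa|\le1/Y$, and its total variation is $O(\log T)$. Comparing sums with integrals, for every $d$ we get
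$$\sum_{c\bmod d}\kappa(\theta+c/d)\ll\log T,\qquad \sum_{c\bmod d}|\kappa(\theta+c/d)|\ll d/Y+\log T .$$

Let $m_0$ be the product of the primes $p\le T^3$ dividing $m$. By inclusion–exclusion, the sum of $\kappa(\theta+c/m)$ over the $c$ coprime to $m_0$ is $O(2^{\omega(m_0)}\log T)$. Removing the multiples of a prime factor $p>T^3$ of $m$ changes it by $O(\log T)$, because $m/p\le Y$. The sum in (5) is therefore $O\big((2^{\omega(m_0)}+\omega(m))\log T\big)$. By (D), and since $\omega(m)\le\ell^2$ outside a sparse set, its squared norm is $O(W\log^5T)=o(L)$. It is negligible. ∎

### 3.3. Mean square bound

Call a real sequence *regular* if it is a sum of $O(1)$ sequences $\lambda(k)e(k\alpha)$, where each $\lambda$ has supremum and total variation $O(1)$. The next lemma is a twisted analogue of the Barban–Vehov–Graham estimate for sieve weights [5].

**Lemma 3.2.** *Let $0<X\le n$, and let $b$ be regular and vanish for $k>X/T$. Then*
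$$\sum_{X<m\le e^WX}\frac{F_b(m)^2}{\varphi(m)}=W\Big(\sum_k\frac{b_k^2}k+O(1)\Big).$$

*Proof.* Put $K=X/T$. We may assume $K\ge1$. The function $g$ of (2) is $O(L)$ and vanishes beyond $K$. Let $\Sigma(Z)=\sum_{m\le Z}\nu(m)F_b(m)^2$. We first show that
$$\Sigma(Z)=\gamma Z+O(Z)\qquad\text{for all }Z\ge X, \tag{6}$$
with $\gamma$ independent of $Z$.

Expand the square using (2), and write the two arguments of $\mu$ as $ua$ and $ua'$, where $u$ is their gcd. Then
$$\Sigma(Z)=\sum_{uaa'v\le Z}\mu^2(uaa')\,\mu(a)\mu(a')\,\nu(uaa'v)\,g(av)g(a'v).$$

For $R\mid R'$, consider the multiplicative function $f(t)=\mu^2(t)1_{(t,R)=1}\,\nu(tR')/\nu(R')$. We have $f(p)=0$ for $p\mid R$, and $f(p)=1+O(1/p)$ otherwise. Write $\mu f=\mu*h$ and $f=1*h'$. Then $h(p^i)=1-f(p)$ for $i\ge1$. Also $h'(p)=f(p)-1$, $h'(p^2)=-f(p)$, and $h'$ vanishes at higher powers. Hence
$$\sum_t\frac{|h(t)|+|h'(t)|}{t^{2/3}}\ll\xi(R):=\prod_{p\mid R}(1-p^{-2/3})^{-1}.$$
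By (A) and by direct summation, respectively,
$$\sum_{t\le N}\mu(t)f(t)e(t\alpha)\ll\frac{\xi(R)N}{(\log2N)^{50}},\qquad \sum_{t\le N}f(t)=\gamma_fN+O\big(\xi(R)N^{2/3}\big). \tag{7}$$
Note that $\nu\le\xi$, that $\xi$ is submultiplicative, and that $\xi^2$ has bounded mean.

Consider the terms with $a>\sqrt T$. Fix $u,a',v$, and take $R=ua'$ and $R'=ua'v$. Insert the definition of $g(av)$, and apply the first estimate in (7) with partial summation. Since $(\log T)^{50}=L^5$, the sum over $a$ is
$$\ll L^{-3}\,\xi(ua'v)^2\min\big(K,Z/(ua'v)\big).$$
Summing over $u\le Z/(a'v)$ gives $O\big(L^{-2}\xi(a'v)^2Z/(a'v)\big)$. Summing next over $a',v\le K$ gives $O(Z)$. The terms with $a\le\sqrt T<a'$ are treated in the same way.

In the remaining nonzero terms, $a,a'\le\sqrt T$ and $Z/(aa'v)\ge\sqrt T$. Sum over $u$ by the second estimate in (7), with $R=aa'$ and $R'=aa'v$. The main terms add up to a constant times $Z$, and the errors to $O(ZL^5T^{-1/6})$. This proves (6).

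To identify $\gamma$, let $Z\to\infty$. The multiplicative function $m\mapsto\nu(m)c_m(k)c_m(k')$ has the form $1*h''$ with $\sum|h''(t)|/t<\infty$. Its mean value is therefore
$$\prod_p\Big(1-\frac1p\Big)\sum_{i\ge0}\frac{c_{p^i}(k)c_{p^i}(k')}{\varphi(p^i)} .$$
Let $j$ be the smaller of the $p$-adic valuations of $k$ and $k'$. The terms $i\le j$ add up to $p^j$. The term $i=j+1$ is $-p^j$ if the valuations differ, and $p^j/(p-1)$ if they agree. Later terms vanish. So the mean value is $k$ if $k=k'$, and $0$ otherwise.

Thus $\Sigma(Z)/Z\to\sum b_k^2/k$, and (6) gives $\gamma=\sum b_k^2/k+O(1)$. Partial summation completes the proof. ∎

### 3.4. Bound for stable functions

Fix a positive integer $q\le Q$. Call $F:\mathbb N\to\mathbb R$ *stable* if $F\ll L\tau$ and
$$\sum_{m:\ mp\in\mathcal M}\frac{\big(F(mp)-F(mp')\big)^2}{\varphi(m)}\ll\ell^2 \tag{8}$$
for all primes $p,p'>T$ with $p\equiv p'\pmod q$ and $|\log(p/p')|\le2W$. The terms with $(m,pp')>1$ contribute $O(L^{O(1)}/T)$, so they may be ignored when checking (8).

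We need two functions on $[0,1]$, both at most $\sqrt s$:
$$\psi_1(s)=s,\qquad \psi_2(s)=\min\big(\sqrt{s(1-s)},\,3^{1/4}s^{3/4}\big).$$
For either one, $\Psi(u)=\max_s(\psi(s)-us)$ is nonnegative and nonincreasing, and
$$\int_0^\infty\Psi(u)\,du\le\tfrac12. \tag{9}$$
Indeed, for $\psi_1$ we have $\Psi(u)=\max(1-u,0)$. For $\psi_2$, use $\Psi(u)\le(\sqrt{1+u^2}-u)/2$ on $[0,1]$ and $\Psi(u)\le81/(256u^3)$ on $[1,\infty)$. The two integrals are less than $0.324$ and $0.159$.

**Lemma 3.3.** *Let $F$ be stable, with $\|F\|^2\le WV$ and $V\ll L$. Let $\psi\in\{\psi_1,\psi_2\}$. For every weight of degree $n'\le2n$,*
$$\sum_{m\in\mathcal M}|F(m)|\psi(s_m)\le\sqrt{2n'V}+o(\sqrt{nL}).$$

*Proof.* Let $\mathcal P$ be the set of pairs $(m,p)$ with $m\le X_0/T$ and $mp\in\mathcal M$. Put $\lambda_p=\log p/\log X_1$. For $t\in\mathcal M$, the sum of $\lambda_p$ over the pairs with $mp=t$ is at most $1$. Every prime factor $p>T^2$ of $t$ gives such a pair. So this sum is $1-o(1)$, unless the square of such a prime divides $t$, or the $T^2$-smooth part of $t$ exceeds $T^{2\ell^2}$. These exceptions are sparse. It thus suffices to bound $\sum_{\mathcal P}\lambda_p|F(mp)|\psi(s_{mp})$. As $p>T$ on $\mathcal P$, we also have
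$$\sum_{\mathcal P}\lambda_ps_{mp}\,p\varphi(m)\le(1+o(1))n'. \tag{10}$$

Group the pairs by the dyadic interval containing $m$ and by the class of $p$ modulo $q$. In each nonempty group, choose the prime $p^*$ of one pair, and put $G=|F(mp^*)|$ on that group. Then $|\log(p/p^*)|\le2W$, and $G$ depends only on $m$ and on $p\bmod q$. Each $p$ occurs in $O(W)$ groups, so (8) gives
$$\sum_{\mathcal P}\frac{\lambda_p(|F(mp)|-G)^2}{p\varphi(m)}\ll\ell^3\sum_{p\le X_1}\frac{\lambda_p}p\ll\ell^3 .$$
By Cauchy–Schwarz and (10), replacing $|F(mp)|$ by $G$ costs $O(\sqrt{n\ell^3})$. By the triangle inequality,
$$\sum_{\mathcal P}\frac{\lambda_pG^2}{p\varphi(m)}\le W(V+o(L)). \tag{11}$$

Now fix $m$ and a reduced class $c$ modulo $q$. The prime $p\equiv c$ runs over $(u_0,e^Wu_0]$, where $u_0=X_0/m\ge T$. The density $(1-\chi(c)u^{\beta-1})/\varphi(q)$ of the main term in (C) is $\gg Q^{-2}$. Its logarithm has derivative at most $1/\log u$ in absolute value with respect to $\log u$. So the density is constant on our interval up to a factor $1+o(1)$. Hence, for some $\gamma=\gamma(m,c)>0$ and uniformly on the interval,
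$$\sum_{u_0<p\le u,\ p\equiv c}\lambda_p=\gamma(u-u_0)+o(\gamma u).$$
In particular these partial sums are at most $(1+o(1))\gamma u$, and $\sum\lambda_p/p\sim\gamma W$.

For $x>0$ and $G>0$, the definition of $\Psi$ gives
$$G\psi(s_{mp})\le G\,\Psi\Big(\frac{p\varphi(m)}{xG}\Big)+\frac{s_{mp}\,p\varphi(m)}x .$$
Since $\Psi$ is nonincreasing, (9) yields, for our fixed $m$ and $c$,
$$\sum_p\lambda_pG\,\Psi\Big(\frac{p\varphi(m)}{xG}\Big)\le(1+o(1))\frac{\gamma xG^2}{2\varphi(m)}=(1+o(1))\frac x{2W}\sum_p\frac{\lambda_pG^2}{p\varphi(m)} .$$
Sum over $m$ and $c$, using (10) and (11). The result is at most $(1+o(1))\big(\tfrac x2(V+o(L))+n'/x\big)$. Minimizing over $x$ proves the lemma. ∎

### 3.5. Separating low and high frequencies

From now on, $q$ is the least integer in $[1,Q]$ minimizing $\delta=\langle q\theta\rangle$. Put $D=\min(Y,1/\delta)$, with $D=Y$ if $\delta=0$, and
$$w(t)=\max\Big(0,\ \min\Big(1,\ \log\frac t{DQ^2},\ \log\frac Yt\Big)\Big).$$
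Let $F_1$ and $F_2$ be the functions (2) attached to the sequences $-1_{k\le D}\cos(2\pi k\theta)$ and $-w(k)\cos(2\pi k\theta)$. Lemma 3.2 gives $\|F_0-F_1-F_2\|^2\ll W\log Q$, so this difference is negligible.

Define $\sigma(m)\ge0$ by
$$\sigma(m)^2=\frac12\sum_k\frac{w(k)^2c_m(k)^2}{k^2}.$$
This is the mean square of $F_2(m)$ when $w$ is kept fixed and $\theta$ is replaced by a uniform variable on $[0,1]$. Finally, let $\mathcal R$ be the set of $m\in\mathcal M$ with no odd prime factor $p\le y$.

**Lemma 3.4.** *The functions $F_1$ and $\sigma$ are stable, and:*

1. *$\|\sigma\|^2\le W\big(\frac12\log(Y/D)+O(1)\big)$, and $\sigma$ is negligible on $\mathcal R$;*
2. *if $q\ge3$, then $\|F_1\|^2\le W\big(\frac12\log D+o(L)\big)$;*
3. *if $q\le2$, then $\|F_1\|^2\le W(\log D+O(1))$, and $F_1$ is negligible on $\mathcal M\setminus\mathcal R$.*

*Proof.* Let $b$ be the sequence defining $F_1$, and let $t<t'$ be positive integers congruent modulo $q$. For $k\le D/t'$ we have $b_{kt}-b_{kt'}\ll kt'/D$. Hence
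$$\sum_k\frac{(b_{kt}-b_{kt'})^2}k\ll1+\log(t'/t). \tag{12}$$
Stability of $F_1$ follows from (3), (12) and Lemma 3.2 with $X=X_0/p$. The support condition holds because $YL^{24}\le X_0/T$.

The norm bounds for $F_1$ also follow from Lemma 3.2. For (2), let $a$ be the integer nearest to $q\theta$, which is coprime to $q$ by minimality. Then $\cos^2(2\pi k\theta)=\frac12+\frac12\cos(4\pi ka/q)+O(k/D)$. When $q\ge3$, we have $\sum_{k\le D}\cos(4\pi ka/q)/k\ll\log q=o(L)$.

If $q\le2$, all powers of an odd prime are congruent modulo $q$. Apply (3), (12) and Lemma 3.2 with $X=X_0/p^i$, which is allowed since $Yy\le X_0/T$. We get
$$\|F_11_{\mathcal M\setminus\mathcal R}\|^2\ll\sum_{3\le p\le y}\ \sum_{i\ge1}\frac{W\log p}{\varphi(p^i)}\ll W\log y=o(L).$$

We turn to $\sigma$. Apply Lemma 3.2 to $\lambda(k)\cos(2\pi k\alpha)$ and integrate over $\alpha\in[0,1]$. For real $\lambda$ with total variation $O(1)$, vanishing beyond $X/T$, this gives
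$$\sum_{X<m\le e^WX}\frac1{\varphi(m)}\sum_k\frac{\lambda(k)^2c_m(k)^2}{k^2}=W\Big(\sum_k\frac{\lambda(k)^2}k+O(1)\Big). \tag{13}$$
The choice $\lambda=w$ bounds $\|\sigma\|$. The divisor formula for $c_m$ gives $\sum_kc_m(k)^2/k^2=\zeta(2)\prod_{p\mid m}(2-2/p)$, so $\sigma(m)^2\ll2^{\omega(m)}$. By (D), $\|\sigma1_{\mathcal R}\|^2\ll WL/\log^2y=o(L)$.

For $p\nmid m$, separating the multiples of $p$ among the $k$ gives
$$2\sigma(mp)^2=\sum_k\big(w(k)^2+w(kp)^2\big)\frac{c_m(k)^2}{k^2}+O\Big(\frac{\tau(m)}p\Big).$$
For $(m,pp')=1$, Minkowski's inequality then shows that
$$\big(\sigma(mp)-\sigma(mp')\big)^2\ll\sum_k\big(w(kp)-w(kp')\big)^2\frac{c_m(k)^2}{k^2}+\frac{\tau(m)}T .$$
Since $\sum_k(w(kp)-w(kp'))^2/k\ll\ell$, condition (8) follows from (13). ∎

### 3.6. Moment bound on the high frequencies

**Lemma 3.5.** *Let $S'\subset\mathcal M$ have degree $n'\le n$. There is a weight of degree at most $(1+o(1))n'$ such that*
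$$\sum_{m\in S'}F_2(m)\le\sum_{m\in\mathcal M}\sigma(m)\psi_2(s_m)+o(\sqrt{nL}).$$
*If $S'\subset\mathcal R$, the weight can be taken supported on $\mathcal R$.*

*Proof.* We may assume $w\not\equiv0$, so that $D=1/\delta$. Let $N\ge DQ$, and let $h$ be an integer with $0<|h|\le\sqrt Q$. Dirichlet's theorem gives coprime $a',q'$ with $q'\le N/y$ and $|q'h\theta-a'|\le y/N<\delta$. The minimality of $\delta$ forces $q'|h|>Q$. Thus
$$\text{(B) applies to }\alpha=h\theta\text{ with }y\le q'\le N/y. \tag{14}$$

*Truncation.* In the expression (2) for $F_2$, the terms $j>y$ contribute to $\sum_{m\in S'}F_2(m)$ at most
$$X_1\sum_d\Big|\sum_{j>y}\frac{w(jd)}{jd}e(jd\theta)\Big| .$$
Split $jd$ into ranges $(N,2N]$ with $N\ge DQ^2$. By partial summation and (14), each range contributes
$$\ll \frac{X_1}N\sum_{d\le2N/y}\min\Big(\frac Nd,\frac1{\langle d\theta\rangle}\Big)\ll\frac{X_1L}y .$$
The total is $o(\sqrt n)$, so we keep only $j\le y$.

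*Boxes.* Put $\eta=e^{-\ell^2}$, and cut $(y,\infty)$ into consecutive intervals whose endpoints have ratio $1+\eta$. A *box* is a set
$$\mathcal B=\{rp_1\cdots p_t:\ p_i\in I_i\},$$
where $I_1,\dots,I_t$ are distinct intervals of this partition, $r\le y^{\ell^2}$ is a fixed $y$-smooth integer, and $\omega(r)+t\le\ell^2$. Distinct boxes are disjoint. On a box, $m$ and $\varphi(m)$ vary by a factor $1+O(\ell^2\eta)$.

The $m\in\mathcal M$ with two prime factors, counted with multiplicity, in one interval have reciprocal sum $O(L^2\eta)$. The $m$ within a factor $1+O(\ell^2\eta)$ of $X_0$ or $X_1$ also form a sparse set. Hence the boxes contained in $\mathcal M$ cover $\mathcal M$ up to a sparse set, which we discard.

Fix such a nonempty box, and let $\mathbb E$ denote the average over it. The $p_i$ are then independent. For $U\subset\{1,\dots,t\}$, write $p_U=\prod_{i\in U}p_i$, and let $N_U$ be its maximum on the box. Put
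$$f_U(\alpha)=-(-1)^{t-|U|}\sum_{d\mid r}\mu(r/d)\sum_{j\le y}\frac{w(jdN_U)}j\cos(2\pi jd\alpha),\qquad \tilde F(m)=\sum_Uf_U(p_U\theta).$$
Since $w$ is Lipschitz in the logarithm of its argument, the truncated $F_2$ differs from $\tilde F$ by $O(2^{\ell^2}\ell^2\eta\log y)=o(1)$. Each $f_U$ has mean zero and is bounded by $M_r=2^{\omega(r)}(1+\log y)$.

Let $\sigma_{\mathcal B}^2=\sum_U\int_0^1f_U^2$. A frequency $jdp_U$ determines $U$, because $jd$ is $y$-smooth. So $\sigma_{\mathcal B}$ is the $L^2$ norm of $\alpha\mapsto\sum_Uf_U(p_U\alpha)$. The omitted terms $j>y$ have $L^2$ norm $O(2^{\ell^2}y^{-1/2})$. Therefore
$$\sigma_{\mathcal B}=\sigma(m)+o(1)\qquad\text{for every }m\in\mathcal B. \tag{15}$$

*Moments.* We claim that, up to $o(1)$, the first four moments of $\tilde F$ are those of $\sum_Uf_U(\alpha_U)$, where the $\alpha_U$ are independent and uniform on $[0,1]$.

Expand a power of $\tilde F$ of exponent at most $4$ into exponentials $e(\theta\sum_Uh_Up_U)$. The absolute values of the coefficients add up to $e^{O(\ell^2)}$. The terms in which all $h_U$ vanish give exactly the independent model. So it suffices to prove, for every other term, that
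$$\mathbb E\,e\Big(\theta\sum_Uh_Up_U\Big)\ll e^{O(\ell^4)}y^{-1/32}. \tag{16}$$

At most four of the $h_U$ are nonzero. Choose $U$ maximal for inclusion with $h_U\ne0$. We have $|h_U|\le4ry\le\sqrt Q$, and the support of $w$ gives $N:=N_U\ge DQ$. So $U$ is nonempty, and (14) applies to $\alpha=h_U\theta$. Condition on the primes with index outside $U$. By the prime number theorem, each $I_i$ contains at least $\eta\max(I_i)/(2L)$ primes.

If $|U|=1$, no other monomial involves the remaining prime, and (16) follows from the second estimate in (B).

If $|U|\ge2$, each of the at most three other monomials omits an element of $U$. Take these elements as singleton blocks, or any one element if there is no other monomial. Let the rest of $U$, if nonempty, be one more block. This partitions $U$ into $v$ blocks, $2\le v\le4$, and each other monomial omits a whole block.

Let $x_i$ be the product of the primes in block $i$, and let $N_i>y$ be its maximum, so that $N=N_1\cdots N_v$. Each value of $x_i$ has probability at most $e^{O(\ell^4)}/N_i$ and determines the primes of the block. The conditional expectation is therefore bounded by $e^{O(\ell^4)}|\Delta|$, with
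$$\Delta=\frac1N\sum_{x_1\le N_1,\dots,x_v\le N_v}e(\alpha x_1\cdots x_v)\prod_{i=1}^v\beta_i(x),$$
where $|\beta_i|\le1$ and $\beta_i$ does not depend on $x_i$. The $\beta_i$ absorb the other monomials and, as $v\ge2$, the normalized probabilities.

Applying Cauchy–Schwarz once in each variable bounds $|\Delta|^{2^v}$ by the average of $e\big(\alpha\prod_i(x_i-x_i')\big)$ over $x_i,x_i'\le N_i$. Summing over $x_v$ first, we obtain
$$|\Delta|^{2^v}\ll\frac1y+\frac1N\sum_{k\le N/N_v}\tau_3(k)\min\Big(N_v,\frac1{\langle k\alpha\rangle}\Big)\ll\frac1y+\frac1N\,(NL^8)^{1/2}\Big(\frac{NL}y\Big)^{1/2}.$$
The last step uses Cauchy–Schwarz, (D) and the first estimate in (B). This proves (16) and the claim.

*End of the proof.* The claim gives
$$\mathbb E\tilde F=o(1),\qquad \mathbb E\tilde F^2=\sigma_{\mathcal B}^2+o(1),\qquad \mathbb E\tilde F^4\le3\sigma_{\mathcal B}^4+M_r^2\sigma_{\mathcal B}^2+o(1).$$
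Let $s=|S'\cap\mathcal B|/|\mathcal B|$. The covariance of $1_{S'}$ and $\tilde F$ is at most $\sqrt{s(1-s)}$ times the $L^2$ norm of $\tilde F-\mathbb E\tilde F$. It is also at most $s^{3/4}$ times its $L^4$ norm. With (15), for every $m\in\mathcal B$,
$$\mathbb E\big[1_{S'}(\tilde F-\mathbb E\tilde F)\big]\le\big(\sigma(m)+2M_r\big)\psi_2(s).$$

Set $s_m=s$ on $\mathcal B$, and $s_m=0$ outside the boxes. This weight has degree at most $(1+o(1))n'$. Membership of $\mathcal R$ is constant on a box, which gives the statement on the support. Finally, sum over the boxes. By (D), $M_r$ as a function of $m$ has squared norm $O(W\log^5y)$. So it is negligible, as are the errors $o(1)$ at the points of $S'$. ∎

### 3.7. Proof of Theorem 2.2

By Lemma 3.1 and the decomposition in §3.5, we may assume $S\subset\mathcal M$ and bound $\sum_{m\in S}(F_1(m)+F_2(m))$. We apply Lemma 3.3 to $F_1$ with $\psi_1$, and to $\sigma$ with $\psi_2$ and the weight of Lemma 3.5. Lemma 3.4 supplies the norms. Errors $o(\sqrt{nL})$ are omitted below.

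If $q\ge3$, the sum is at most
$$\sqrt{n\log D}+\sqrt{n\log(Y/D)}\le\sqrt{2n\log Y}.$$

If $q\le2$, let $n_1$ and $n_2$ be the degrees of $S\cap\mathcal R$ and $S\setminus\mathcal R$. The function $F_1$ is negligible on the second set. On the first set, $F_2$ contributes at most $o(\sqrt{nL})$, by Lemma 3.5, inequality (1) and the negligibility of $\sigma$ on $\mathcal R$. Since $n_1+n_2\le n$, the sum is at most
$$\sqrt{2n_1\log D}+\sqrt{n_2\log(Y/D)}\le\sqrt{2n\log Y}.$$

In both cases the theorem follows from $2\log Y\le\log n$. ∎

## 4. Conclusion

For integer matrices of spectral radius at most $1$ with Jordan blocks of size at most $J=o(n)$, the worst-case bit size of a coefficient of the minimal polynomial is now known up to a factor $1+o(1)$. For matrices of finite order it is $\sqrt{n\log n}/\log2$, against about $n$ for the general eigenvalue bound.

The term $o(1)$ has not been made explicit, so the theorem does not by itself certify a number of primes for a given degree. The proof also relies on Kronecker's theorem, and does not cover the non-monic polynomials allowed in [9].
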